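\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{esint}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Generic uniqueness and stability of optimal favourable sets for indefinite-weight principal eigenvalues with non-constant Robin parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We minimise the positive principal eigenvalue of an indefinite-weight Robin problem with a bounded nonnegative background potential on a smooth bounded domain of $\R^n$, $n\ge2$. Optimal favourable sets need not be unique. We prove that an arbitrarily small asymmetry in the boundary condition generically removes this degeneracy. Suppose that the Robin parameter is $C^2$, nonnegative, and positive on a boundary patch, however small. Then, for almost every perturbation on that patch and almost every amount of resources, the optimal set is unique and the eigenvalue deficit controls the square of the $L^1$ distance to the optimal weight. Consequently, the optimal set moves at most linearly under bounded perturbations of the potential. If the Robin parameter is positive on the whole boundary and the potential is H\"older continuous, we also show that for almost all such data the singular set of the free boundary is empty when $n\le4$ and has zero $(n-4)$-dimensional measure when $n\ge5$. Under these assumptions and for $n\le4$, uniqueness, stability and regularity hold on an open dense set of data. The main tool is a comparison principle on sets of small capacity, which holds in spite of the volume constraint.
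\end{abstract}

\medskip
\noindent\textbf{Keywords:} principal eigenvalue; indefinite weight; Robin parameter; generic uniqueness; quantitative stability; unstable free boundary

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 35P15, 35R35, 49Q10, 49K40, 92D25.

\section{Introduction}\label{sec:introduction}

A population which disperses in a heterogeneous habitat $\Omega$, and loses individuals through its boundary, is commonly described by the logistic equation
\[
\begin{cases}
u_t=\Delta u+\bigl(\omega m(x)-q(x)\bigr)u-u^2 & \text{in }\Omega\times\R_+,\\
\partial_{\mathbf n}u+\beta(x)u=0 & \text{on }\partial\Omega\times\R_+.
\end{cases}
\]
The sign-changing weight $m$ describes the resources, $q\ge0$ is a fixed mortality, and $\beta\ge0$ is the permeability of the boundary. The population persists exactly when $\omega$ exceeds the positive principal eigenvalue $\lambda_1(m)$ of
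\begin{equation}\label{eq:pb}
\left\{
\begin{aligned}
\Delta\phi+(\lambda m-q)\phi&=0&&\text{in }\Omega,\\
\partial_{\mathbf n}\phi+\beta\phi&=0&&\text{on }\partial\Omega;
\end{aligned}
\right.
\end{equation}
see \cite{CC}. Throughout, $\Omega\subset\R^n$ is a smooth bounded connected domain, $n\ge2$, and $q\in L^\infty(\Omega)$ is nonnegative. Given $\kappa>0$ and $c\in(0,1)$, the best arrangement of a limited resource solves
\begin{equation}\label{eq:min}
\Lambda(c,\beta):=\min_{m\in\mathcal M_c}\lambda_1(m),\qquad
\mathcal M_c:=\Bigl\{-1\le m\le\kappa,\ \int_\Omega m\le\bigl((1+\kappa)c-1\bigr)|\Omega|\Bigr\},
\end{equation}
where $\lambda_1(m)=+\infty$ if $m\le0$. Minimisers exist and have the form $m_E=\kappa\chi_E-\chi_{\Omega\setminus E}$, where the favourable set $E$ has volume $c|\Omega|$ \cite{LY,HKL,SSZ}.

On an interval, the problem with a constant Robin parameter was solved in \cite{LY,HKL,LLNP}. Schneider, Schneiderov\'a and Zhang \cite{SSZ} allowed different parameters at the two endpoints and obtained a placement criterion. In their examples, equal small parameters produce two minimisers, whereas unequal parameters select one. They also proved that, as a constant potential tends to zero, optimal intervals converge along subsequences to optimal intervals of the unperturbed problem.

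In higher dimensions, three basic questions are understood only in special situations. The first is uniqueness, which fails in general because of symmetry breaking \cite{CGIKO,LLNP}. For the closely related composite membrane problem, Chanillo and Kenig \cite{CK} proved a weak form of uniqueness: for almost every volume, all optimal sets are cut from their eigenfunctions at the same level. The second question is stability. A quadratic estimate is known, for the Dirichlet Schr\"odinger version of the problem, in the ball \cite{Mazari}, for large volumes \cite{CMP}, and in general domains under regularity and non-degeneracy assumptions on the unknown optimal sets \cite{MRB}. The third question is regularity. The boundary of $E$ is the free boundary of an unstable obstacle problem \cite{MW,ASW}. It is smooth for planar composite membranes \cite{CKT}, and small Neumann optimisers are nearly spherical \cite{FMPV}. For general volumes and $n\ge3$ the available results give partial regularity; see \cite{CK,FMP} and the references there.

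The first aim of this paper is to show that the selection by asymmetry seen in \cite{SSZ} is a general phenomenon. Let $\Gamma\subset\partial\Omega$ be a \emph{boundary patch}, that is, a relatively open set diffeomorphic to a ball of $\R^{n-1}$. Let $\beta_0\in C^2(\partial\Omega)$ be nonnegative, and positive on $\Gamma$. Choose nonzero functions $h_j\in C_c^\infty(\Gamma)$ whose span is dense in $C_0(\Gamma)$, such that $\sum_j\|h_j\|_{C^2}<\infty$ and $\sum_j|h_j|\le\beta_0/2$. We consider the Robin parameters
\begin{equation}\label{eq:family}
\beta_s:=\beta_0+\sum_{j\ge1}s_jh_j,\qquad s\in[-1,1]^{\mathbb N}.
\end{equation}
``Almost every $s$'' refers to the product of the uniform probability measures. Both $\Gamma$ and the $h_j$ may be arbitrarily small, and $\beta_0$ may vanish outside $\Gamma$. Theorem~\ref{thm:main} states that, in every dimension and for almost every $(c,s)$, the optimal set $E$ is unique and
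\begin{equation}\label{eq:stability}
\|m-m_E\|_{L^1(\Omega)}^2\le C\bigl(\lambda_1(m)-\lambda_1(m_E)\bigr)\qquad\text{for all }m\in\mathcal M_c.
\end{equation}
Nothing is assumed about the regularity of $E$. For the same data, Corollary~\ref{cor:potential} gives a linear rate of convergence of the optimal sets under arbitrary bounded perturbations of the potential.

The second aim is regularity. Here we assume in addition that $\beta_0>0$ on all of $\partial\Omega$ and that $q$ is H\"older continuous. Theorem~\ref{thm:regularity} shows that, for almost every $(c,s)$, the singular set is empty if $n\le4$ and is $\cH^{n-4}$-null if $n\ge5$. For $n\le4$, uniqueness, stability and regularity then hold on an open dense set of data. We do not describe the exceptional data, and we do not claim these conclusions for every prescribed $c$.

Several ideas come from earlier work. Differentiability of the optimal value was combined with unique continuation by Morgan \cite{Morgan} for the Plateau problem, and differentiation in the volume is used in \cite{CK}. Generic regularity along ordered families of solutions was developed by Figalli, Ros-Oton and Serra \cite{FRS} for the obstacle problem, and by Fern\'andez-Real and Yu \cite{FY}, together with generic uniqueness, for Bernoulli-type problems. Subsection~\ref{subsec:ordered} follows their scheme, using the monotonicity formula of \cite{Weiss,MW} and the projection method of \cite{ASW}. The difficulty particular to \eqref{eq:min} is that minimisers are not ordered by their data: if the favourable set grows in one place, it must shrink in another. We prove that a quantitative comparison principle nevertheless holds on sets of small capacity. It controls the optimal set near its singularities, and it allows us to produce locally ordered families by acting only on $\Gamma$.

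The rest of this section fixes the variational setting. Section~\ref{sec:comparison} proves the comparison principle, Section~\ref{sec:uniqueness} treats uniqueness and stability, and Section~\ref{sec:regularity} treats regularity.

\medskip
All Robin parameters below are $C^2$, nonnegative, and positive on $\Gamma$. We write $m=(1+\kappa)\theta-1$ with a \emph{density} $0\le\theta\le1$, and $\lambda_1(\theta)$ for $\lambda_1(m)$. Recall from \cite{SSZ} that
\[
\lambda_1(m)=\inf\Bigl\{\frac{\int_\Omega(|\nabla w|^2+qw^2)+\int_{\partial\Omega}\beta w^2}{\int_\Omega mw^2}:\ w\in H^1(\Omega),\ \int_\Omega mw^2>0\Bigr\}.
\]
By weak-$*$ compactness of densities, $\Lambda$ is continuous. By positivity of eigenfunctions, it is strictly decreasing in $c$. We may therefore use $(\lambda,\beta)$, with $\lambda=\Lambda(c,\beta)$, as the \emph{data} of the problem. The volume $V=V(\lambda,\beta):=c|\Omega|$ is then a continuous function on a relatively open set of data. Put $\alpha:=(1+\kappa)\lambda$ and
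\[
\cA(w):=\int_\Omega\bigl(|\nabla w|^2+(q+\lambda)w^2\bigr)+\int_{\partial\Omega}\beta w^2,\qquad
\cJ(w,\theta):=\cA(w)-\alpha\int_\Omega\theta(w^2-1).
\]
The Rayleigh formula gives
\begin{gather}
\cJ(w,\theta)\ge\alpha V\quad\text{for all }w\in H^1(\Omega),\text{ if }\textstyle\int_\Omega\theta=V;\label{eq:global}\\
V\le\textstyle\int_\Omega\theta\quad\text{if }\cA(w)\le\alpha\int_\Omega\theta w^2\text{ for some }w\ne0.\label{eq:test}
\end{gather}

For $0\le\eps\le\frac12$, an \emph{$\eps$-state} is a pair $(v,\theta)$ in which $v>0$ is a principal eigenfunction for the density $\theta$, and
\[
\int_\Omega\theta=V,\qquad\lambda_1(\theta)\le\lambda+\eps^2,\qquad
\theta=1\text{ on }\{v>1+\eps\},\qquad\theta=0\text{ on }\{v<1-\eps\}.
\]
By the bathtub principle, every minimiser of \eqref{eq:min} gives a $0$-state once its eigenfunction is suitably normalised.

We keep fixed an upper bound for $\lambda$, $1/\lambda$, $\|\beta\|_{C^2}$, $1/\int_{\partial\Omega}\beta$, $1/V$ and $1/(|\Omega|-V)$. The constants in Section~\ref{sec:comparison} depend only on this bound and on $\Omega,q,\kappa$. Harnack's inequality and elliptic estimates give, for every $\eps$-state,
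\begin{equation}\label{eq:apriori}
C^{-1}\le v\le C,\qquad|\nabla v|+|\Delta v|\le C,\qquad
|\nabla v(x)-\nabla v(y)|\le C|x-y|\bigl(1+\bigl|\log|x-y|\bigr|\bigr)
\end{equation}
on $\overline\Omega$, and hence $\cJ(v,\theta)\le\alpha V+C\eps^2$. If the data converge and $\eps_k\to0$, then $\eps_k$-states converge along a subsequence to a $0$-state, the eigenfunctions in $C^1(\overline\Omega)$.

Finally, for a $0$-state $(u,\theta)$ set $H(w):=\cA(w)-\alpha\int_\Omega\theta w^2$, and denote by $H(\cdot,\cdot)$ the associated bilinear form. Since $H(u,\cdot)=0$,
\begin{equation}\label{eq:ground}
H(w)=\int_\Omega u^2\Bigl|\nabla\frac wu\Bigr|^2,\qquad
\cJ(w,\theta')=\alpha V+H(w)-\alpha\int_\Omega(\theta'-\theta)(w^2-1).
\end{equation}

\section{Comparison on sets of small capacity}\label{sec:comparison}

We first show that a small change of volume can be compensated near the level set $\{v=1\}$, away from any given set of small capacity.

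\begin{lemma}\label{lem:compensation}
There are $\delta_0\in(0,1)$ and $C>0$ with the following property. Let $(v,\theta)$ be an $\eps$-state, let $\eta:\overline\Omega\to[0,1]$ be Lipschitz with $\|\eta\|_{H^1}\le\delta_0$, and let $|\delta|\le\delta_0$. Then there is a function $f$ of constant sign, with $\int_\Omega f=\delta$ and $0\le\theta+f\le1$, which vanishes outside $\{\eta\le\frac12\}\cap\{|v-1|\le\eps+C|\delta|\}$.
\end{lemma}

\begin{proof}
Let $\delta<0$ and $y=L|\delta|$, with $L$ to be chosen. Since $\theta=0$ on $\{v<1-\eps\}$, it suffices to show that $\theta$ has mass at least $|\delta|$ on $\{\eta\le\frac12\}\cap\{v\le1+\eps+y\}$. Suppose that it does not, and put
\[
g:=(1-2\eta)_+\min\bigl\{1,(v-1-\eps)_+/y\bigr\}.
\]
This function vanishes on $\{\theta<1\}$, a set of measure at least $|\Omega|-V$. Moreover,
\[
\int_\Omega g\ge V-2\int_\Omega\eta-|\delta|,\qquad
\int_\Omega|\nabla g|\le\frac{\|\nabla v\|_\infty}{L}+2\int_\Omega|\nabla\eta|,
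\]
where the second estimate uses $\theta=1$ on $\{v>1+\eps\}$. For large $L$ and small $\delta_0$ this contradicts the $L^1$ Poincar\'e inequality. If $\delta>0$, use $1-\theta$ and $(1-\eps-v)_+$ instead.
\end{proof}

Let $\delta_1\in(0,\delta_0]$ be the constant of the next lemma. A relatively open set $O\subset\overline\Omega$ is called \emph{small} if some Lipschitz function $\eta:\overline\Omega\to[0,1]$ equals $1$ on $O$ and satisfies $\|\eta\|_{H^1}\le\delta_1$. We write $\partial O$ for its boundary relative to $\overline\Omega$. Since $n\ge2$, every point has a small neighbourhood.

\begin{lemma}[Local minimality]\label{lem:local}
There are $C_1,\delta_1>0$ such that the following holds. Let $(v,\theta)$ be an $\eps$-state, and let $w\in H^1(\Omega)$ and the density $\theta'$ agree with $v$ and $\theta$ outside a small set $O$. With $\delta:=\int_\Omega\theta'-V$, we have
\begin{align}
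\cJ(w,\theta')&\ge\alpha V-C_1|\delta|(\eps+|\delta|),\label{eq:weak}\\
\cJ(w,\theta')&\ge\alpha V+8C_1\delta^2\qquad\text{if }\eps=0.\label{eq:strong}
\end{align}
\end{lemma}

\begin{proof}
We have $|\delta|\le|O|\le\delta_1^2$. Take $f$ from Lemma~\ref{lem:compensation} with $\int_\Omega f=-\delta$. Applying \eqref{eq:global} to $(w,\theta'+f)$ gives \eqref{eq:weak}, with $C_1$ independent of $\delta_1$.

Now let $\eps=0$. Put $\widetilde\eta:=(2\eta-1)_+$ and $w':=w-L\delta(1-\widetilde\eta)v$, where $L^2\delta_1^2\le1$. Then $w'=w$ on $O$. Where $f\ne0$ we have $w'=(1-L\delta)v$, and so $|w'^2-1+2L\delta|\le C|\delta|$ with $C$ independent of $L$. The gradient of $w/v$ vanishes a.e.\ outside $O$, and that of $\widetilde\eta$ vanishes in $O$. Hence \eqref{eq:global} and \eqref{eq:ground} yield
\[
\alpha V\le\cJ(w',\theta'+f)\le\cJ(w,\theta')+CL^2\delta_1^2\delta^2-2\alpha L\delta^2+C\delta^2.
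\]
Choosing first $L$ large and then $\delta_1$ small gives \eqref{eq:strong}.
\end{proof}

For a $0$-state $(u,\theta)$, set $E:=\{u>1\}$ and define the \emph{singular set}
\[
\Sigma=\Sigma(u):=\{x\in\overline\Omega:\ u(x)=1,\ \nabla u(x)=0\}.
\]
It is compact, and it contains no boundary point at which $\beta>0$.

\begin{lemma}\label{lem:level}
Let $(u,\theta)$ be a $0$-state. If $\zeta\ge0$ is Lipschitz and vanishes outside a small set, then
\begin{equation}\label{eq:capacity}
\bigl|\{|u-1|\le t\}\cap\{\zeta=1\}\bigr|\le Ct\int_\Omega|\nabla\zeta|^2,\qquad0<t\le\tfrac13.
\end{equation}
Consequently,
\begin{equation}\label{eq:level}
\bigl|\{|u-1|\le t\}\bigr|\le Ct\qquad\text{for all }t\ge0,
\end{equation}
and $\theta=\chi_E$. The set $\Sigma$ has a small neighbourhood, and $\cH^{n-1}(\Sigma)=0$. In particular, $\Sigma$ does not disconnect any connected open set.
\end{lemma}

\begin{proof}
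Let $F$ be the set in \eqref{eq:capacity}. Apply \eqref{eq:strong} to $w=(1+3t\zeta)u$, with $\theta$ replaced by $1$ on $F$. Since $w^2-1\ge t$ on $F$, formula \eqref{eq:ground} gives $\alpha t\int_F(1-\theta)\le9t^2\int_\Omega u^2|\nabla\zeta|^2$. The choice $w=(1-3t\zeta)u$, with $\theta$ replaced by $0$ on $F$, gives the same bound for $\alpha t\int_F\theta$. This proves \eqref{eq:capacity}, and a finite covering of $\overline\Omega$ gives \eqref{eq:level}.

By \eqref{eq:apriori}, $|u-1|\le Cr^2|\log r|$ on the $r$-neighbourhood of $\Sigma$ for small $r$. This neighbourhood therefore has measure at most $Cr^2|\log r|$, and so $\cH^{n-1}(\Sigma)=0$. Let $\ell:=\sum_{i=i_0}^{i_1}1/i$. Let $\eta$ be the piecewise linear function of $\dist(\cdot,\Sigma)$ which decreases from $1$ to $0$ by losing $1/(i\ell)$ on each interval $[2^{-i-1},2^{-i}]$, $i_0\le i\le i_1$. Then
\[
\int_\Omega|\nabla\eta|^2\le C\sum_{i=i_0}^{i_1}\frac{i}{(i\ell)^2}=\frac C\ell .
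\]
Taking $i_0$ and then $i_1$ large, we obtain $\|\eta\|_{H^1}\le\delta_1$.
\end{proof}

From now on we identify a $0$-state with its eigenfunction.

\begin{proposition}[Comparison]\label{prop:comparison}
Let $u$ be a $0$-state for $(\lambda,\beta)$ and $(v,\theta)$ an $\eps$-state for $(\lambda,\beta')$. Let $O$ be small, with $\beta=\beta'$ on $O\cap\partial\Omega$, and let $0\le t\le\frac12$. Then
\begin{align*}
v\le(1+t)u\ \text{ on }\partial O&\quad\Longrightarrow\quad\int_{O\setminus E}\theta\le C(t+\eps),\\
v\ge(1-t)u\ \text{ on }\partial O&\quad\Longrightarrow\quad\int_{O\cap E}(1-\theta)\le C(t+\eps).
\end{align*}
\end{proposition}

\begin{proof}
In the first case put $a:=1+t$, $D:=O\cap\{v>au\}$ and $\delta:=\int_D(\theta-\chi_E)$. We exchange the two states on $D$:
\[
(w_1,\theta_1):=\begin{cases}(v/a,\theta)&\text{on }D,\\(u,\chi_E)&\text{elsewhere,}\end{cases}
\qquad
(w_2,\theta_2):=\begin{cases}(au,\chi_E)&\text{on }D,\\(v,\theta)&\text{elsewhere.}\end{cases}
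\]
Both $w_i$ are Lipschitz. Let $\cJ'$ and $V'$ correspond to $\beta'$. In the sum $a^2\cJ+\cJ'$ the quadratic terms are unaffected by the exchange, so that
\[
a^2\cJ(w_1,\theta_1)+\cJ'(w_2,\theta_2)=a^2\alpha V+\cJ'(v,\theta)+\alpha(a^2-1)\delta .
\]
Use \eqref{eq:strong} for the first term, \eqref{eq:weak} for the second, and $\cJ'(v,\theta)\le\alpha V'+C\eps^2$. As $a\ge\frac12$, we get $C_1\delta^2\le C(t+\eps)|\delta|+C\eps^2$. Hence $|\delta|\le C(t+\eps)$. Now
\[
\int_{O\setminus E}\theta=\delta+\int_{D\cap E}(1-\theta)+\int_{O\setminus(D\cup E)}\theta .
\]
The last two integrands vanish unless $1<u\le1+\eps$ and $(1-\eps)/a\le u\le1$, respectively. Thus \eqref{eq:level} proves the first implication.

For the second, take $a:=1-t$ and $D:=O\cap\{v<au\}$. The same exchange gives $|\delta|\le C(t+\eps)$, and
\[
\int_{O\cap E}(1-\theta)=-\delta+\int_{D\setminus E}\theta+\int_{(O\cap E)\setminus D}(1-\theta).
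\]
Again the last two integrands vanish unless $|u-1|\le C(t+\eps)$.
\end{proof}

\section{Uniqueness and stability}\label{sec:uniqueness}

\subsection{Unique continuation and linearisation}

For a $C^1$ function $w$, let $\sigma[w]$ be the measure $|\nabla w|^{-1}\cH^{n-1}$ on $\Omega\cap\{w=1,\ \nabla w\ne0\}$. For a $0$-state $u$ we write $\sigma:=\sigma[u]$ and $Z:=\partial\Omega\cap\{u=1\}$. We use freely the unique continuation property of $-\Delta+g$ with $g$ bounded.

\begin{lemma}\label{lem:ucp}
Let $u$ be a $0$-state.
\begin{itemize}
\item[(a)] Let $G\subset\Omega\setminus\Sigma$ be open and connected, and let $\varphi\in H^1_{\rm loc}(G)\cap C(G)$ solve $-\Delta\varphi+g_1\varphi=g_2\varphi\sigma$ with bounded $g_1,g_2$. If $\varphi$ vanishes on a nonempty open set, then $\varphi=0$. The same holds if $G$ contains a one-sided neighbourhood of a nonempty open set $\Gamma'\subset\Gamma$, and $\varphi$ is $H^1$ up to $\Gamma'$ with zero Cauchy data there.
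\item[(b)] If $u'$ is a $0$-state for the same data and $u'=u$ on $\Gamma$, then $u'=u$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The interior of $\{\varphi=0\}$ is relatively closed in $G$. This is clear at points where $u\ne1$. If it accumulates at a point of the $C^1$ hypersurface $\{u=1\}$, then locally $\varphi$ vanishes on one side, and hence on the hypersurface. Thus $\varphi\sigma=0$ nearby, and unique continuation applies across it.

For the second assertion, either $u\ne1$ on an open part of $\Gamma'$, or $u=1$ and $\partial_{\mathbf n}u=-\beta<0$ on $\Gamma'$. In both cases $u-1$ has a strict sign in $\Omega$ near some point of $\Gamma'$. There $\sigma=0$, and extending $\varphi$ by zero shows that it vanishes near this point.

(b) The functions $u$ and $u'$ have the same Cauchy data on $\Gamma$. By the preceding remark, they solve the same linear equation near some point of $\Gamma$. So the interior $G$ of $\{u=u'\}$ is nonempty. Let $x\in\overline G\cap(\Omega\setminus\Sigma)$; we claim that $x\in G$.

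If $u(x)\ne1$, the two functions solve the same linear equation near $x$, and the claim follows. Otherwise $\nabla u(x)=\nabla u'(x)\ne0$, and in a cylinder around $x$ the sets $\{u=1\}$ and $\{u'=1\}$ are graphs. The region above both graphs and the region below both graphs are connected, and $G$ meets one of them. In that region $u=u'$, which by continuity forces the graphs to coincide. Again $u$ and $u'$ solve the same linear equation near $x$, so $x\in G$. Since $\Omega\setminus\Sigma$ is connected and dense, $u=u'$.
\end{proof}

We recall a standard estimate. A measure $\nu$ with $|\nu|(B_r)\le Mr^{n-1}$ for all balls satisfies $\int|\zeta|\,d|\nu|\le CM\|\zeta\|_{W^{1,1}}$ \cite[Section~1.4]{Mazya}; we say that $\nu$ has \emph{surface growth}. Consider a Robin problem whose potential and source are locally of this kind. The $W^{1,p}$ estimates bound a local H\"older norm of a solution in terms of $M$ and its supremum on a larger set. The supremum is absorbed by interpolation. Solutions are therefore locally bounded in $W^{1,p}$ for all $p<\infty$, up to the boundary, in terms of $M$ and their $L^1$ norm.

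\begin{lemma}[Linearisation]\label{lem:linear}
Let $u_k$ be $0$-states for data $(\lambda_k,\beta_k)\to(\lambda,\beta)$, with favourable sets $E_k$. Let $(v_k,\theta_k)$ be $\eps_k$-states for $(\lambda_k,\beta_k+\tau_kh)$, where $h\in C_c^\infty(\Gamma)$. Suppose that $u_k,v_k\to u$ in $C^1(\overline\Omega)$ and that, for some positive $d_k\to0$,
\[
\|v_k-u_k\|_{L^1}+|\tau_k|=O(d_k),\qquad\eps_k=o(d_k).
\]
Then, along a subsequence, $\tau_k/d_k\to b$, the measures $(\theta_k-\chi_{E_k})/d_k$ converge weakly on $\overline\Omega$ to some $\mu$, and $\varphi_k:=(v_k-u_k)/d_k\to\varphi$ in $L^1(\Omega)$ and locally uniformly in $\overline\Omega\setminus\Sigma$. The limit belongs to $W^{1,p}(\Omega)$ for $p<n/(n-1)$ and satisfies
\begin{equation}\label{eq:linearised}
H(\varphi,\zeta)=\alpha\int_{\overline\Omega}\zeta\,d\mu-b\int_\Gamma hu\zeta\qquad\text{for all }\zeta\in C^1(\overline\Omega).
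\end{equation}
On $\overline\Omega\setminus\Sigma$ we have $\mu=\varphi\,(\sigma+g\,\cH^{n-1}|_Z)$ with $g$ locally bounded. Finally, if $\varphi$ and $bh$ both vanish on a nonempty open subset of $\Gamma$, then $\varphi=0$ and $\|\theta_k-\chi_{E_k}\|_{L^1}=o(d_k)$.
\end{lemma}

\begin{proof}
Subtracting the equations gives
\[
\begin{aligned}
-\Delta\varphi_k+(q+\lambda_k-\alpha_k\chi_{E_k})\varphi_k&=\alpha_kv_k\frac{\theta_k-\chi_{E_k}}{d_k}+O\Bigl(\frac{\eps_k^2}{d_k}\Bigr)&&\text{in }\Omega,\\
\partial_{\mathbf n}\varphi_k+\beta_k\varphi_k&=-\frac{\tau_k}{d_k}hv_k&&\text{on }\partial\Omega .
\end{aligned}
\]
Near a compact subset of $\overline\Omega\setminus\Sigma$, the level sets of $u_k+t(v_k-u_k)$ at heights close to $1$ are uniformly $C^1$ graphs. Integration along transversal lines shows that, there,
\[
\frac{\theta_k-\chi_{E_k}}{d_k}=\varphi_k\sigma_k+r_k,\qquad
\sigma_k:=\int_0^1\sigma[u_k+t(v_k-u_k)]\,dt,\qquad
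|r_k|\le\frac{\chi_{\{|v_k-1|\le\eps_k\}}}{d_k}.
\]
The measures $\sigma_k$ have uniform surface growth, and the $r_k$ have surface growth with constant $o(1)$. By the estimate above, $\varphi_k$ is locally bounded in $W^{1,p}$ on $\overline\Omega\setminus\Sigma$ for all $p<\infty$. Any weak limit of $\sigma_k$ has surface growth, is carried by $\{u=1\}$, and equals $\sigma$ in $\Omega\setminus\Sigma$. This gives the form of $\mu$ off $\Sigma$.

Choose a small neighbourhood $O$ of $\Sigma$ disjoint from the support of $h$. Use Proposition~\ref{prop:comparison} in $O$. Outside $O$ use \eqref{eq:level}, noting that $\theta_k=\chi_{E_k}$ where $|u_k-1|>|v_k-u_k|+\eps_k$. We obtain
\begin{equation}\label{eq:mass}
\|\theta_k-\chi_{E_k}\|_{L^1}\le C\Bigl(\max_{\overline\Omega\setminus O}|v_k-u_k|+\eps_k\Bigr)=O(d_k).
\end{equation}
The sources in the equation for $\varphi_k$ are thus bounded in $L^1(\Omega)$. Hence $\varphi_k$ is bounded in $W^{1,p}(\Omega)$ for $p<n/(n-1)$, and \eqref{eq:linearised} follows in the limit.

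If $\varphi$ and $bh$ vanish on an open subset of $\Gamma$, then the boundary part of $\mu$ vanishes there too, so $\varphi$ has zero Cauchy data. Lemma~\ref{lem:ucp}(a) gives $\varphi=0$, and the first inequality in \eqref{eq:mass} gives the last assertion.
\end{proof}

\subsection{Generic Robin parameters}

\begin{lemma}\label{lem:semiconcave}
Let $(v,\theta)$ be an $\eps$-state for $(\lambda,\beta)$, and let $(\lambda,\beta+h)$ be admissible data. If $\eps$ and $\|h\|_\infty$ are small, then
\begin{equation}\label{eq:semiconcave}
V(\lambda,\beta+h)\le V(\lambda,\beta)+\frac1\alpha\int_{\partial\Omega}hv^2+K\bigl(\|h\|_\infty^2+\eps^2\bigr),
\end{equation}
with $K$ locally uniform in the data. Moreover, $V$ is locally Lipschitz in $\lambda$, locally uniformly in $\beta$.
\end{lemma}

\begin{proof}
Let $\delta$ be the sum of the last two terms in \eqref{eq:semiconcave}, and take $f$ from Lemma~\ref{lem:compensation} with $\eta=0$. Then
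\[
\cA(v)+\int_{\partial\Omega}hv^2-\alpha\int_\Omega(\theta+f)v^2
\le C\eps^2+\int_{\partial\Omega}hv^2-\alpha\delta+C|\delta|(\eps+|\delta|).
\]
The right-hand side is nonpositive if $K$ is large and $K(\|h\|_\infty+\eps)\le1$, so \eqref{eq:test} gives \eqref{eq:semiconcave}. Replacing $\lambda$ by a nearby $\lambda'$ changes the quadratic forms by $O(|\lambda'-\lambda|)$. The same test with $h=0$, $\eps=0$ and $\delta=K|\lambda'-\lambda|$ gives the Lipschitz bound.
\end{proof}

Fix $\lambda$ and write $V(s):=V(\lambda,\beta_s)$ wherever this is defined. By Lemma~\ref{lem:semiconcave}, $V$ is locally semiconcave in the first $N$ variables. Every $0$-state $u$ at $s$ provides the supergradient
\[
p(u):=\Bigl(\frac1\alpha\int_\Gamma h_ju^2\Bigr)_{j\le N}.
\]
We use Alexandrov's theorem in the following form \cite[Theorem~14.25]{Villani}. At almost every point $s$, a semiconcave function on $\R^N$ has a second-order Taylor expansion, with Hessian $B$, and all its supergradients at $s'$ equal $\nabla V(s)+B(s'-s)+o(|s'-s|)$. We call $s$ \emph{generic} if $|s_j|<1$ for all $j$ and this property holds for every $N$. By Fubini's theorem, almost every $s$ in the domain of $V$ is generic.

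\begin{theorem}[Generic uniqueness and stability]\label{thm:main}
Let $\Omega\subset\R^n$, $n\ge2$, be a smooth bounded connected domain, let $0\le q\in L^\infty(\Omega)$, and let $\beta_s$ be a family as in \eqref{eq:family}. For almost every $(c,s)\in(0,1)\times[-1,1]^{\mathbb N}$, problem \eqref{eq:min} with $\beta=\beta_s$ has a unique minimiser $m_E$, and \eqref{eq:stability} holds with a constant depending on the data. For every fixed $\lambda>0$, the same conclusions hold for almost every $s$ for which the equation $\Lambda(c,\beta_s)=\lambda$ has a solution $c$.
\end{theorem}

\begin{proof}
Fix $\lambda$ and a generic $s$. Two $0$-states $u,u'$ give the same supergradient, so $\int_\Gamma h_j(u^2-u'^2)=0$ for all $j$. Hence $u=u'$ on $\Gamma$, and Lemma~\ref{lem:ucp}(b) proves uniqueness.

Suppose that \eqref{eq:stability} fails among densities of mass $V$. The quantity
\[
\|\theta-\chi_E\|_{L^1}=\int_\Omega(\theta-\chi_E)(1-2\chi_E)
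\]
is affine and weak-$*$ continuous in $\theta$. Therefore $\lambda_1(\theta)-k^{-1}\|\theta-\chi_E\|_{L^1}^2$ has a minimiser $\theta_k$ among these densities, and its minimum is less than $\lambda$. Thus
\[
\ell_k:=\|\theta_k-\chi_E\|_{L^1}>0,\qquad\lambda_1(\theta_k)\le\lambda+\ell_k^2/k,
\]
and uniqueness gives $\ell_k\to0$.

The derivative of $\lambda_1$ at a weight $m$ with eigenfunction $v$ is represented by the function $-\lambda_1(m)v^2/\int_\Omega mv^2$. Let $v_k$ be the eigenfunction of $\theta_k$, normalised in $L^2$. By first-order optimality, $\theta_k$ maximises
\[
\theta\longmapsto\int_\Omega\theta\bigl(v_k^2+p_k(1-2\chi_E)\bigr),\qquad p_k=O(\ell_k/k),
\]
among densities of mass $V$. The bathtub principle shows that, after multiplying $v_k$ by a constant, $(v_k,\theta_k)$ is an $\eps_k$-state with $\eps_k=C\ell_k/\sqrt k$. By uniqueness, $v_k\to u$ in $C^1(\overline\Omega)$.

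Apply Lemma~\ref{lem:linear} with $u_k=u$, $\tau_k=0$ and $d_k:=\ell_k+\|v_k-u\|_{L^1}$. Fix $j$ and $t\in\R$. We compare \eqref{eq:semiconcave}, for $v_k$ and $h=td_kh_j$, with the Taylor expansion of $V$ at $s$. This gives
\[
td_k\int_\Gamma h_j(v_k^2-u^2)\ge-C_j\bigl(t^2d_k^2+\eps_k^2\bigr).
\]
Dividing by $d_k^2$ and passing to the limit, we find $2t\int_\Gamma h_ju\varphi\ge-C_jt^2$ for all $t$. Hence $\int_\Gamma h_ju\varphi=0$ for all $j$, that is, $\varphi=0$ on $\Gamma$. Lemma~\ref{lem:linear} now gives $d_k=o(d_k)$, a contradiction.

If $\theta$ has mass $V-\delta$ with $\delta>0$, choose a density $\widetilde\theta\ge\theta$ of mass $V$. Then $\lambda_1(\widetilde\theta)\le\lambda_1(\theta)$ and $\|\widetilde\theta-\theta\|_{L^1}=\delta$. We may assume that $\lambda_1(\theta)-\lambda$ is small, and then
\[
\delta\le V(\lambda,\beta_s)-V(\lambda_1(\theta),\beta_s)\le C(\lambda_1(\theta)-\lambda).
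\]
So \eqref{eq:stability} holds on all of $\mathcal M_c$.

It remains to return to the variable $c$. The data for which \eqref{eq:stability} holds with a given constant form a relatively closed set, so the exceptional set is Borel. By Fubini's theorem, for almost every $s$ the exceptional values of $\lambda$ form a null set. Its image under the locally Lipschitz map $\lambda\mapsto V(\lambda,\beta_s)/|\Omega|$ is also null.
\end{proof}

The exponent $2$ in \eqref{eq:stability} cannot be lowered. Indeed, by Lemma~\ref{lem:compensation} we may move a volume $\delta$ from $E$ to its complement within $\{|u-1|\le C\delta\}$, and this increases the Rayleigh quotient of $u$ by at most $C\delta^2$.

\subsection{Perturbation of the background potential}

For the data of Theorem~\ref{thm:main}, the one-dimensional compactness result of \cite{SSZ} has a quantitative counterpart in every dimension $n\ge2$.

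\begin{corollary}\label{cor:potential}
Suppose that \eqref{eq:stability} holds for $c$, $\beta$ and $q$. There is $C>0$ such that, for every nonnegative $q'\in L^\infty(\Omega)$, every optimal set $E'$ for $c$, $\beta$ and $q'$ satisfies
\[
|E'\triangle E|\le C\|q'-q\|_{L^\infty(\Omega)}.
\]
\end{corollary}

\begin{proof}
We may assume that $\|q'-q\|_\infty$ is small. By compactness and uniqueness, $m_{E'}$ is then close to $m_E$ in $L^p$, for a fixed $p\in(n,\infty)$. The principal eigenvalue is simple, so near $(m_E,q)$ the normalised eigenpair depends smoothly on $(m,q)\in L^p\times L^p$, with values in $\R\times W^{2,p}$. In particular, the function $-\lambda_1v^2/\int_\Omega mv^2$ changes by at most $C\|q'-q\|_\infty$ in $L^\infty$ when $q$ is replaced by $q'$. Integrating along the segment from $m_E$ to $m_{E'}$ gives
\[
\lambda_1(m_{E'};q)-\lambda_1(m_E;q)\le\lambda_1(m_{E'};q')-\lambda_1(m_E;q')+C\|q'-q\|_\infty|E'\triangle E|.
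\]
The difference of eigenvalues on the right is nonpositive, and \eqref{eq:stability} concludes the proof.
\end{proof}

\section{Regularity of the optimal set}\label{sec:regularity}

In this section $\beta_0>0$ on all of $\partial\Omega$, so that $\Sigma\Subset\Omega$, and $q\in C^{0,\gamma}(\overline\Omega)$ for some $\gamma\in(0,1)$. We keep $\lambda$ fixed.

\subsection{Ordered families from boundary perturbations}

For a finitely supported sequence $e$, put $h_e:=\sum_je_jh_j$. The symbol $u_s$ denotes any $0$-state at $s$.

\begin{lemma}\label{lem:derivative}
For almost every generic $s$ the following holds, with $u=u_s$. For each $e$, the quotients $(u_{s+\tau e}-u)/\tau$ converge as $\tau\downarrow0$, in the sense of Lemma~\ref{lem:linear} with $d_k=\tau_k$ and $h=h_e$. The limits $\varphi_e$ and $\mu_e$ are linear in $e$. Moreover, $\Gamma\setminus Z\ne\emptyset$, $\varphi_e=0$ a.e.\ on $Z$, and $\mu_e=\varphi_e\sigma$ on $\overline\Omega\setminus\Sigma$.
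\end{lemma}

\begin{proof}
Consider the generic $s$ for which $u_s=1$ on $\Gamma$. We claim that these points are isolated on each line in the $s_1$-direction, so that they form a null set. Otherwise take such points $s^k\to s$ on that line, with increments $\tau_k\ne0$, and apply Lemma~\ref{lem:linear} with $d_k=\|u_{s^k}-u_s\|_{L^1}+|\tau_k|$. Then $\|\varphi\|_{L^1}+|b|=1$ and $\varphi=0$ on $\Gamma$. As $h_1$ vanishes on an open part of $\Gamma$, we get $\varphi=0$ and $\mu=0$. Now \eqref{eq:linearised} gives $b=0$, a contradiction.

Let then $s$ be generic with $\Gamma\setminus Z\ne\emptyset$. By Alexandrov's theorem, for each $j$ the limit
\begin{equation}\label{eq:traces}
\lim_{\tau\downarrow0}\frac1\tau\int_\Gamma h_j\bigl(u_{s+\tau e}^2-u^2\bigr)
\end{equation}
exists and is linear in $e$. Suppose that $\tau=o(\|u_{s+\tau e}-u\|_{L^1})$ along a sequence. Normalising by this norm, we would obtain a limit with $b=0$, $\varphi=0$ on $\Gamma$ and $\|\varphi\|_{L^1}=1$, which Lemma~\ref{lem:linear} excludes. So we may take $d_k=\tau_k$.

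By \eqref{eq:traces} and \eqref{eq:linearised}, the Cauchy data of any limit on $\Gamma\setminus Z$ are determined by $e$, and linearly so. Lemma~\ref{lem:ucp}(a) shows that the limit $\varphi_e$ is unique and linear in $e$. By \eqref{eq:linearised}, so is $\mu_e$.

In a collar of $\partial\Omega$, both $u$ and $u_{s+\tau e}$ increase along the inner normals at a uniformly positive rate. On each normal the two favourable sets therefore differ by a segment of length $O(\tau)$. On the normal at $x\notin Z$, this segment is eventually empty or stays away from $\partial\Omega$. On the normal at $x\in Z$, the favourable set loses an initial segment of length $\tau(\varphi_e)_-(x)/\beta_s(x)+o(\tau)$. By dominated convergence,
\[
\mu_e|_{\partial\Omega}=-\beta_s^{-1}(\varphi_e)_-\,\cH^{n-1}|_Z .
\]
This measure is nonpositive and linear in $e$, so it vanishes. Using both $e$ and $-e$, we get $\varphi_e=0$ a.e.\ on $Z$.
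\end{proof}

We do not know whether $\mu_e$ charges $\Sigma$, so the usual Runge argument does not apply directly. An index argument avoids this question.

\begin{proposition}\label{prop:positive}
Let $s$ be as in Lemma~\ref{lem:derivative}, with $\Sigma\ne\emptyset$. There are a small open set $O\Subset\Omega$ containing $\Sigma$ and a finitely supported $e$ such that $\varphi_e>u$ on $\partial O$. We may take $e$ rational and $O$ a finite union of rational balls.
\end{proposition}

\begin{proof}
Since $\Omega\setminus\Sigma$ is connected, inside a given small neighbourhood of $\Sigma$ we can choose a smooth neighbourhood $O\Subset\Omega$ such that $\Omega\setminus\overline O$ is connected and each component of $O$ meets $\Sigma$. Take $\xi\in C_c^\infty(O)$ with $0\le\xi\le1$ and $\xi=1$ near $\Sigma$, and define
\[
Q_a(\varphi,\zeta):=H(\varphi,\zeta)-\alpha\int(1-\xi)\varphi\zeta\,d\sigma+a\int_\Omega\xi\varphi\zeta .
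\]
By Lemma~\ref{lem:ucp}(a), no eigenfunction of this form on $H^1(\Omega)$ or on $H_0^1(O)$ vanishes on $\{\xi>0\}$. All eigenvalues are thus strictly increasing in $a$, and we fix $a$ so that none is zero.

The measure $(1-\xi)\sigma$ has bounded density on finitely many $C^1$ graphs. Hence $Q_a$ is a compact perturbation of the form of $-\Delta+1$ on $W^{1,p}\times W^{1,p'}$, for $1<p<\infty$. It defines an isomorphism $W^{1,p}(\Omega)\to W^{1,p'}(\Omega)^*$, by the Fredholm alternative for $p\ge2$ and by duality for $p<2$. The same is true on $W_0^{1,p}(O)$.

By Lemma~\ref{lem:derivative}, equation \eqref{eq:linearised} reads
\begin{equation}\label{eq:split}
\varphi_e=Q_a^{-1}\nu_e-w_e,\qquad
\nu_e:=\xi(\alpha\mu_e+a\varphi_e\,dx),\qquad
w_e:=Q_a^{-1}\bigl(h_eu\,\cH^{n-1}|_\Gamma\bigr).
\end{equation}
Proposition~\ref{prop:comparison} with $\eps=0$ gives $|\mu_e|(O)\le C\max_{\partial O}|\varphi_e|$. The operator associated with $H$ has the positive solution $u$ on $\overline O$, so Green's representation in $O$ gives the same bound for $\|\varphi_e\|_{L^1(O)}$. Therefore
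\begin{equation}\label{eq:nu}
|\nu_e|(O)\le C\max_{\partial O}|\varphi_e|,
\end{equation}
with $C$ independent of $e$.

Let $Y$ be the closure in $C(\partial O)$ of the traces of the $\varphi_e$, and let $\iota:Y\to C(\partial O)$ be the inclusion. The measures $\nu_e$ are supported at a fixed distance from $\partial O$. By \eqref{eq:nu} and the local H\"older estimate, the map $\varphi_e|_{\partial O}\mapsto(Q_a^{-1}\nu_e)|_{\partial O}$ extends to a compact linear operator $T:Y\to C(\partial O)$.

The traces of the $w_e$ are dense in $C(\partial O)$. Indeed, let a measure $\nu$ on $\partial O$ annihilate them, and put $z:=Q_a^{-1}\nu\in W^{1,p}(\Omega)$ with $1<p<n/(n-1)$. By symmetry, $\int_\Gamma h_juz=0$ for all $j$. So $z$ has zero Cauchy data on $\Gamma$, and it vanishes in $\Omega\setminus\overline O$ by Lemma~\ref{lem:ucp}(a). Then $z\in W_0^{1,p}(O)$ solves the homogeneous Dirichlet problem, whence $z=0$ and $\nu=0$.

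By \eqref{eq:split}, $\iota-T$ has dense range. A compact perturbation of a semi-Fredholm operator is semi-Fredholm with the same index \cite[Theorem~IV.5.26]{Kato}. So $\iota-T$ also has closed range, and is onto. Comparing indices,
\[
-\operatorname{codim}Y=\dim\ker(\iota-T)\ge0 .
\]
Thus $Y=C(\partial O)$, and some $\varphi_e$ exceeds $u$ on $\partial O$. The strict inequality persists under small changes of the finitely many entries of $e$, and near $\partial O$. This gives the last assertion.
\end{proof}

\subsection{Singular points of an ordered family}\label{subsec:ordered}

Put $n_*:=\max\{n-4,0\}$, and recall that $\cH^0$ is the counting measure.

\begin{proposition}\label{prop:ordered}
Let $O\Subset\Omega$ be small, let $I\subset\R$, and let $(u_\tau)_{\tau\in I}$ be $0$-states with the same $\lambda$, depending continuously on $\tau$ in $C^1$. Suppose that $u_{\tau'}\ge(1+\tau'-\tau)u_\tau$ on $\partial O$ whenever $\tau<\tau'$. Then $\cH^{n_*}(\Sigma(u_\tau)\cap O)=0$ for almost every $\tau\in I$.
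\end{proposition}

\begin{proof}
Fix a compact set $O'\subset O$, put $S:=O'\cap\bigcup_\tau\Sigma(u_\tau)$, and let $r_0$ be small compared with $\dist(O',\partial O)$. Let $E_\tau:=\{u_\tau>1\}$.

\emph{Step 1: ordering.} For $\tau<\tau'$, Proposition~\ref{prop:comparison} with $t=\eps=0$ gives $E_\tau\cap O\subset E_{\tau'}$ up to a null set. Hence
\[
-\operatorname{div}\Bigl(u_\tau^2\nabla\frac{u_{\tau'}}{u_\tau}\Bigr)=\alpha u_\tau u_{\tau'}\chi_{E_{\tau'}\setminus E_\tau}\ge0\qquad\text{in }O,
\]
and the boundary inequality extends to $O$. For all $\tau,\tau'\in I$, the function $\psi:=|u_{\tau'}-u_\tau|$ therefore satisfies, in $O$,
\begin{equation}\label{eq:psi}
\psi\ge C^{-1}|\tau'-\tau|,\qquad|\Delta\psi|\le C,\qquad
-\Delta\psi+(q+\lambda)\psi\ge\alpha\chi_{E_\tau\triangle E_{\tau'}}.
\end{equation}
In particular, each $x\in S$ is singular for exactly one value $\tau(x)$.

\emph{Step 2: two types of singular points.} For $x\in S$ write $U:=u_{\tau(x)}-1$. Let $A(x,r)$ be the trace-free part of $\fint_{B_r(x)}D^2U$. Since $\Delta U$ is bounded, $D^2U$ has bounded mean oscillation. Morrey's inequality then gives
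\begin{equation}\label{eq:expansion}
|\nabla U(x+y)-A(x,r)y|\le Cr,\qquad
\bigl|U(x+y)-\tfrac12A(x,r)y\cdot y\bigr|\le Cr^2
\end{equation}
for $|y|\le r\le r_0$. Projection onto spherical harmonics of degree two yields, for a.e.\ $r$,
\[
r\,\partial_rA(x,r)=n\fint_{\partial B_1}\Delta U(x+r\omega)\Bigl(\omega\otimes\omega-\frac{\mathrm{Id}}n\Bigr)\,d\omega .
\]
Thus $|A(x,r)|\le C|\log r|$. In $B_r(x)$ we have
\begin{equation}\label{eq:U}
\Delta U=q(x)+\lambda-\alpha\chi_{\{U>0\}}+O(r^\gamma).
\end{equation}
With $\widehat A:=A/|A|$, it follows from \eqref{eq:expansion} that
\[
-r\,\partial_r|A|\ge n\alpha\fint_{\partial B_1}(\widehat A\omega\cdot\omega)_+\,d\omega-\frac C{|A|}-Cr^\gamma .
\]
The integral has a positive lower bound, because $\widehat A$ is trace-free. So, for a large constant $L$, we have $S=S_0\cup S_\infty$, where $|A(x,r)|\le L$ for all $r\le r_0$ if $x\in S_0$, and $|A(x,r)|\ge L^{-1}|\log r|$ for all sufficiently small $r$ if $x\in S_\infty$.

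\emph{Step 3: neighbouring singular points.} Let $x,x'\in S$ with $r:=|x'-x|\le r_0$, and let $\psi$ correspond to $\tau(x)$ and $\tau(x')$. As $\psi\ge0$ has bounded Laplacian, Harnack's inequality gives $|\nabla\psi(x')|\le C(\psi(x')/\rho+\rho)$ for $\rho\le r_0$. Hence $|\nabla\psi(x')|\le C\psi(x')^{1/2}$.

We also have $\psi(x')=|U(x')|$ and $|\nabla\psi(x')|=|\nabla U(x')|$, so \eqref{eq:expansion} gives $\psi(x')\le\frac r2|\nabla\psi(x')|+Cr^2$. Together these estimates yield $\psi(x')\le Cr^2$ and $|\nabla U(x')|\le Cr$. The roles of $x$ and $x'$ can be exchanged. Using \eqref{eq:psi} and \eqref{eq:expansion}, we conclude that
\begin{gather}
C^{-1}|\tau(x')-\tau(x)|\le\psi(x)\le C|x'-x|^2,\label{eq:cleaning}\\
|A(x,\rho)(x'-x)|\le C\rho\qquad\text{if }|x'-x|\le\rho\le r_0.\label{eq:flat}
\end{gather}

If $x\in S_\infty$, the first estimate improves. For $\rho\le r_x$, both $\{U>\rho^2\}$ and $\{U<-\rho^2\}$ fill a fixed fraction of $B_\rho(x)$, and $|\nabla U|\le C\rho|\log\rho|$ there. Let $d:=C^{-1}|\tau(x')-\tau(x)|$. By \eqref{eq:psi}, the set $F:=E_{\tau(x)}\triangle E_{\tau(x')}$ contains, within $O$, one of the bands $\{0<\pm U<d\}$. The Poincar\'e inequality for the corresponding truncation of $U$ gives
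\[
|F\cap B_\rho(x)|\ge\frac{d\rho^{n-2}}{C|\log\rho|},\qquad\sqrt d\le\rho\le r_x .
\]
By \eqref{eq:psi} and the lower bound for the Green function of a ball,
\[
\psi(x)\ge\frac1C\int_0^{r_x}\rho^{1-n}|F\cap B_\rho(x)|\,d\rho\ge\frac dC\int_{\sqrt d}^{r_x}\frac{d\rho}{\rho|\log\rho|}.
\]
The last integral diverges as $d\to0$. In view of \eqref{eq:cleaning},
\begin{equation}\label{eq:littleo}
|\tau(x')-\tau(x)|=o(|x'-x|^2)\qquad\text{as }S\ni x'\to x\in S_\infty .
\end{equation}

\emph{Step 4: $S_\infty$ has $\sigma$-finite $\cH^{n-2}$ measure.} Let $S_j$ be the set of $x\in S$ with $|A(x,r)|\ge L^{-1}|\log r|$ for all $r\le1/j$. The largest and the smallest eigenvalue of a trace-free symmetric matrix are both comparable in modulus to its norm. By \eqref{eq:flat}, for $x\in S_j$ and $r\le1/j$ the set $S\cap B_r(x)$ therefore lies within distance $Cr/|\log r|$ of a plane of dimension $k:=n-2$ through $x$. If $k=0$, this makes $S_j$ finite.

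If $k\ge1$, take a maximal $2\rho$-separated set $\{x_i\}\subset S_j$ and put
\[
\nu:=\rho^k\sum_i\delta_{x_i},\qquad
D_\nu(y,t):=t^{-k-2}\inf_P\int_{B_t(y)}\dist(\cdot,P)^2\,d\nu,
\]
where $P$ ranges over affine $k$-planes. The discrete Reifenberg theorem \cite[Theorem~3.4]{NV} gives dimensional constants $\delta_n>0$ and $D_n\ge1$ such that $\nu(B_r(x))\le D_nr^k$, for $r\ge\rho$, provided that
\begin{equation}\label{eq:reifenberg}
\int_{B_t(z)}\int_0^tD_\nu(y,t')\,\frac{dt'}{t'}\,d\nu(y)<\delta_nt^k\qquad\text{for all }B_t(z)\subset B_{2r}(x).
\end{equation}
The bound $\nu(B_t)\le D_nt^k$ holds for $t=\rho$. Suppose that it holds for $\rho\le t\le r$. By covering, $\nu(B_t)\le Ct^k$ for $\rho\le t\le8r$. On the support of $\nu$ we then have $D_\nu(y,t)\le C|\log t|^{-2}$ for these $t$, and $D_\nu(y,t)=0$ for $t<\rho$. For $t\le4r$, the left-hand side of \eqref{eq:reifenberg} is thus at most $Ct^k/|\log t|$. As long as $r$ is below a threshold independent of $\rho$, the bound extends to $t\le2r$. By induction there are at most $C_j\rho^{-k}$ points $x_i$, and so $\cH^{n-2}(S_j)<\infty$.

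\emph{Step 5: $\cH^{n-2}(S_0)=0$.} For $x\in S_0$ let $U_r(y):=r^{-2}U(x+ry)$ and
\[
W(x,r):=\int_{B_1}\Bigl(|\nabla U_r|^2+2(q(x)+\lambda)U_r-2\alpha(U_r)_+\Bigr)-2\int_{\partial B_1}U_r^2+C_2r^\gamma .
\]
The function $r\partial_rU_r=y\cdot\nabla U_r-2U_r$ is bounded in $B_1$. For large $C_2$, integration by parts and \eqref{eq:U} give
\[
\partial_rW(x,r)\ge\frac2r\int_{\partial B_1}(y\cdot\nabla U_r-2U_r)^2 .
\]
So $\Theta(x):=W(x,0^+)$ exists, and it is finite by \eqref{eq:expansion}. Every sequence $r_k\to0$ has a subsequence along which $U_{r_k}$ converges in $C^1_{\rm loc}$ to a $2$-homogeneous function $U_0$.

The space $P:=\{z:\partial_zU_0\equiv0\}$ has dimension at most $n-3$. Indeed, \eqref{eq:capacity} is invariant under this scaling, so
\[
\bigl|\{|U_0|<t\}\cap\{\zeta=1\}\bigr|\le Ct\int|\nabla\zeta|^2
\]
for all $t>0$ and all compactly supported Lipschitz $\zeta\ge0$. If $P$ contained an $(n-2)$-plane $P'$, then $|U_0|\le C\dist(\cdot,P')^2$. Take $t$ to be a large multiple of $\rho^2$, and $\zeta$ a logarithmic cut-off equal to $1$ on $B_1\cap\{\dist(\cdot,P')<\rho\}$. This would give $\rho^2\le C\rho^2/|\log\rho|$, which is false for small $\rho$. In particular, $S_0=\emptyset$ if $n=2$.

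Next, let $x_k\in S_0$ satisfy $(x_k-x)/r_k\to z$ and $\liminf\Theta(x_k)\ge\Theta(x)$. We claim that $z\in P$. For fixed $\rho$ we have $W(x_k,\rho)\to W(x,\rho)$, by \eqref{eq:cleaning} and the continuity of the family. Monotonicity then gives $W(x_k,Rr_k)\to\Theta(x)$ for each $R>0$. So the rescalings of $u_{\tau(x_k)}-1$ about $x_k$ at scale $r_k$ converge, along a subsequence, to a $2$-homogeneous function $U_1$.

By \eqref{eq:psi}, the function $\Psi:=|U_1(\cdot-z)-U_0|$ is superharmonic in $\R^n$. Its means over the balls $B_R$ are at most $\Psi(0)$, and hence
\[
R^{-1}\Psi(Ry)=R\,\bigl|U_1(y-z/R)-U_0(y)\bigr|\longrightarrow0\quad\text{in }L^1_{\rm loc}\text{ as }R\to\infty .
\]
This gives first $U_1=U_0$ and then $\partial_zU_0=0$, as claimed.

Arguing by contradiction, we obtain the following. Given $\delta>0$ and $x\in S_0$, there is $j$ such that, for every $r\le1/j$, the points $x'\in S_0\cap B_r(x)$ with $\Theta(x')\ge\Theta(x)-1/j$ lie within $\delta r$ of an $(n-3)$-plane through $x$. Split $S_0$ according to $j$ and to intervals of length $1/j$ for $\Theta$. Each piece is $\delta$-close to an $(n-3)$-plane at all its points and all small scales. For small $\delta=\delta(n)$, iterated covering shows that such a set is $\cH^{n-2}$-null; see \cite[Section~3.4]{Simon}.

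\emph{Step 6: slicing.} Let $S'\subset S$ satisfy $|\tau(x')-\tau(x)|\le\delta|x'-x|^2$ whenever $x,x'\in S'$ are closer than some fixed distance. The image under $\tau$ of a subset of $S'$ of small diameter $r$ has diameter at most $\delta r^2$. Summing over fine covers of $S'$ and using Fatou's lemma, we obtain
\[
\int^*\cH^{n_*}\bigl(S'\cap\{\tau=t\}\bigr)\,dt\le C\delta\,\cH^{n_*+2}(S').
\]
Note that $n_*+2\ge n-2$. For $S'=S_0$ we use \eqref{eq:cleaning}, and the right-hand side is zero. By \eqref{eq:littleo}, for every $\delta>0$ the set $S_j$ is an increasing union of such sets $S'$. The inequality therefore holds for $S_j$, and we let $\delta\to0$. Exhausting $O$ by compact sets completes the proof.
\end{proof}

\subsection{Generic regularity}

\begin{theorem}\label{thm:regularity}
In the setting of Theorem~\ref{thm:main}, assume that $\beta_0>0$ on $\partial\Omega$ and that $q$ is H\"older continuous on $\overline\Omega$. Then, for almost every $(c,s)$, the singular set of the unique minimiser is empty if $n\le4$ and satisfies $\cH^{n-4}(\Sigma)=0$ if $n\ge5$.

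If $n\le4$, there is an open dense subset of $(0,1)\times\{\beta\in C^2(\partial\Omega):\beta>0\}$ on which the optimal set is unique, $\Sigma=\emptyset$, and \eqref{eq:stability} holds with a locally uniform constant. It contains $(c,\beta_s)$ for almost every $(c,s)$.
\end{theorem}

\begin{proof}
Fix $\lambda$ and one of countably many bounds on the data. Let $O\Subset\Omega$ be a small finite union of rational balls, let $e$ be rational and finitely supported, and let $k\in\mathbb N$. Consider the generic $s$ such that, for each $\tau\in(0,1/k]$, the parameter $s+\tau e$ is admissible and some $0$-state satisfies $u_{s+\tau e}\ge(1+\tau)u_s$ on $\partial O$. By compactness of states, these $s$ form a Borel set $G(O,e,k)$.

On any segment $\{s+\tau e:0\le\tau\le1/k\}$, the points of $G(O,e,k)$ give a family as in Proposition~\ref{prop:ordered}, because their states are unique. The Hausdorff content of $\Sigma(u_s)\cap O'$ is upper semicontinuous in $s$ for compact $O'$, so Fubini's theorem applies. It gives $\cH^{n_*}(\Sigma(u_s)\cap O)=0$ for almost every $s\in G(O,e,k)$. By Proposition~\ref{prop:positive}, almost every $s$ with $\Sigma(u_s)\ne\emptyset$ belongs to one of these countably many sets, with $\Sigma(u_s)\subset O$. This proves the first assertion at fixed $\lambda$. We pass to the variable $c$ as in Theorem~\ref{thm:main}.

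Now let $s$ be as in Lemma~\ref{lem:derivative}, with $\Sigma=\emptyset$, and put
\[
Q(\varphi,\zeta):=H(\varphi,\zeta)-\alpha\int\varphi\zeta\,d\sigma,\qquad\varphi,\zeta\in H^1(\Omega).
\]
Then $Q(\varphi_e,\zeta)=-\int_\Gamma h_eu\zeta$. An element of the kernel of $Q$ therefore vanishes on $\Gamma$, and it is zero by Lemma~\ref{lem:ucp}(a). So $Q$ is invertible. Let $z$ solve $Q(z,\zeta)=\int_Z\zeta\,d\cH^{n-1}$. Since $\varphi_e=0$ a.e.\ on $Z$, we again have $z=0$ on $\Gamma$. Its Cauchy data vanish on $\Gamma\setminus Z$, so $z=0$ and $\cH^{n-1}(Z)=0$.

The $0$-states for nearby data are close to $u$ in $C^1(\overline\Omega)$, and so have no singular points. Suppose that there are $0$-states $u_k$, for data converging to $(\lambda,\beta_s)$, at which \eqref{eq:stability} fails with constants tending to infinity. The penalisation in the proof of Theorem~\ref{thm:main} produces $\eps_k$-states $(v_k,\theta_k)$ for the same data as $u_k$, with $v_k\to u$ and
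\[
d_k:=\|\theta_k-\chi_{E_k}\|_{L^1}+\|v_k-u_k\|_{L^1}>0,\qquad\eps_k=o(d_k).
\]
Since $Z$ is null, the limit $\varphi$ in Lemma~\ref{lem:linear} lies in the kernel of $Q$. Thus $\varphi=0$ and $d_k=o(d_k)$, a contradiction. So \eqref{eq:stability}, and with it uniqueness, holds uniformly near $(\lambda,\beta_s)$. Density follows because $\beta_0$ is arbitrary and the $h_j$ may be taken arbitrarily small.
\end{proof}

When $\Sigma=\emptyset$, the free boundary $\Omega\cap\partial E=\Omega\cap\{u=1\}$ is a $C^{1,\gamma}$ hypersurface by the implicit function theorem. For constant $q$ it is real analytic, by the hodograph argument in \cite{CGK}.

\section{Conclusion}

On every smooth bounded domain in dimension $n\ge2$, a generic perturbation of the Robin parameter on one permeable boundary patch, together with a generic amount of resources, leads to a unique optimal favourable set and a quadratic stability estimate. For positive Robin parameters, H\"older potentials and $n\le4$, the optimal set is also free of singularities, and all three properties persist under small changes of the data.

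For the population model, this means that ties between different optimal reserves are exceptional. For typical data, a reserve which is almost optimal is close to the optimal one, and a small error in the background mortality changes the optimal reserve by a proportionally small volume.

Some questions remain. We do not know whether the results hold for every prescribed $c$, because at fixed volume the derivative of the optimal value in $\beta$ does not directly determine the level of the free boundary. We do not claim that the restriction $n\le4$ is sharp. It would also be natural to treat Dirichlet conditions, with perturbations of the domain in place of perturbations of $\beta$.

\end{document}
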